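\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Band}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hd}{d_{\mathrm h}}
\newcommand{\Wt}{\widetilde{W}}
\newcommand{\lam}{\lambda_\eps}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Exact Norm Cost of Prompting a Random Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How large must the tokens of a soft prompt be? Hsu and Lai showed that prompting one untrained attention head approximates every H\"older function, and gave upper bounds on the token norm in terms of prompt length and hidden dimension. We determine the smallest possible norm for uniform approximation on a sphere, including its leading constant, jointly in the accuracy, the prompt length and the hidden dimension. The answer has three phases, produced by the competition between resolving the target and outweighing the query's attention to itself. For fully random transformers, the previous bound grows like the square root of the hidden dimension. The optimal norm instead converges in distribution to an explicit functional of a Gaussian matrix, and this limit holds on every smooth compact manifold. On all such manifolds we also find the order of the norm needed for minimax regression, which saves a logarithmic factor over the Nadaraya--Watson prompt. The lower bounds cover arbitrary prompts, however long.
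\end{abstract}

\section{Introduction}

Soft prompting adapts a frozen transformer by prepending real vectors to its input \citep{Lester21}. Suitable networks can approximate large classes of functions in this way \citep{Wang23,Petrov24}. The tokens in quantitative constructions grow as the error shrinks, so their norm is a resource to be measured alongside their number.

\citet{HsuLai26} showed that the network need not be designed or trained. They prompt a single Gaussian attention head to compute a Nadaraya--Watson (NW) estimator, and suppress the query's attention to itself by shifting the other logits. With $n$ samples of an $\alpha$-H\"older function on a $d$-dimensional manifold, their prompt attains the minimax rate up to logarithms. Its token norms are
\begin{equation}\label{eq:HL}
O\Big(\frac{n^{2/(2\alpha+d)}}{\sqrt{\hd}}+1\Big)
\qquad\text{and}\qquad
O\Big(\frac{n^{2/(2\alpha+d)}}{\hd}+\sqrt{\hd}\Big)
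\end{equation}
for random attention and for fully random transformers, respectively, where $\hd$ is the hidden dimension. The second bound is U-shaped in $\hd$, as are the norms in their experiments. These are the costs of one construction. We ask which of them every prompt must pay.

Our main result answers this to leading order on the unit sphere $S^d$, the type of domain used in their experiments. Let $\kappa=\kappa(d,\alpha)$ be the best constant for approximating H\"older functions on $\R^d$ by band-limited functions, defined in \eqref{eq:kappa}. For an accuracy $\eps$, put
\begin{equation}\label{eq:law}
K_\eps=\Big(\frac{\kappa}{\eps}\Big)^{1/\alpha},\qquad
\lam=\frac{K_\eps^2}{(4+2\alpha)\log K_\eps},\qquad
\Psi(\lambda,t)=\begin{cases}
\lambda,&t\le\lambda,\\
\sqrt{\lambda^2+(t-\lambda)^2},&\lambda\le t\le2\lambda,\\
t/\sqrt2,&t\ge2\lambda.
\end{cases}
\end{equation}
Let $\rho^*$ be the least token norm with which $N$ tokens approximate every function in the unit H\"older ball to accuracy $\eps$. For a fully random transformer and any $N\ge\eps^{-d/\alpha}\log^{d+1}(1/\eps)$, we prove
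\[
\rho^*=\Psi\Big(\frac{\lam}{\hd},\ \max_{S^d}Q-\frac{\log N}{\hd}\Big)+o_{\mathbb P}\Big(1+\frac{\lam}{\hd}\Big).
\]
Here $Q$ is the query's own logit divided by $\hd$. It converges in distribution to a quadratic polynomial with Gaussian coefficients.

The results are as follows.
\begin{enumerate}
\item We deconvolve the labels of the NW estimator, so that bandwidth $h$ resolves frequencies of order $h^{-1}\sqrt{\log(1/h)}$ (Theorem~\ref{thm:kernel}). We also find the cost of suppressing self-attention on any manifold (Theorem~\ref{thm:general}).
\item We prove that no prompt improves on this construction on the sphere, even by a constant factor (Theorem~\ref{thm:sphere}). The theorem is uniform over the weights. Its lower bound is the main new argument.
\item We deduce the optimal norm for both random architectures (Theorems~\ref{thm:attn} and~\ref{thm:full}). In particular, the rising branch of the U is absent from the optimum.
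\item We prove a mean-error lower bound on every manifold (Theorem~\ref{thm:mean}). For minimax regression, the correct orders in \eqref{eq:HL} are $n^{2/(2\alpha+d)}/(\sqrt{\hd}\log n)$ and, up to an additive constant, $n^{2/(2\alpha+d)}/(\hd\log n)$ (Theorem~\ref{thm:regression}).
\end{enumerate}

\subsection{Other Related Works}

\paragraph{Constructions and limitations for attention}
\citet{Petrov24} approximate Lipschitz functions on spheres with keys of norm $O(\eps^{-4})$. The softmax partition of unity of \citet{ShiLiao26} uses $O(\eps^{-d/\alpha})$ centers and logit scale $O(\eps^{-2/\alpha}\log(1/\eps))$. Our scale $\lam$ has this logarithm in the denominator. In the other direction, \citet{Meyer25} bound what prompts of bounded norm can memorize, independently of their length. \citet{Sui26} show that, at fixed accuracy, the worst-case approximation rank of attention grows like the logit scale to the power of half the interaction dimension. That result already exhibits a square-root relation between scale and resolution. We know of no earlier determination of the logarithmic factor, the leading constant, or the optimal dependence on $\hd$.

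\paragraph{Classical tools}
Approximating by a band-limited function, deconvolving, and sampling on a lattice is a standard method for Gaussian approximation; see \citet{HR10} and \citet{MS07}. The square-root logarithmic frequency cutoff is familiar from statistical deconvolution \citep{Fan91}. Theorem~\ref{thm:kernel} follows this method and tracks its constants. The linear system for the tokens, constant logit shifts, and the suggestion to duplicate the prompt are due to \citet{HsuLai26}. The averaging in Theorem~\ref{thm:mean} is a smooth analogue of the sliding-paraboloid argument for elliptic equations \citep{Savin07}.

\subsection{Summary of Notation}

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Notation}&\textbf{Description}\\\hline
$d,\ D,\ \hd$&Intrinsic, ambient and hidden dimensions\\
$\bar x$&The column vector $(x,1)\in\R^{D+1}$\\
$q,\ v,\ s_G$&Logit, value and size of the self-attention term\\
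$N,\ n$&Allowed prompt length, number of samples\\
$B^*,\ \rho^*$&Optimal prompt scale, optimal token norm\\
$\Band(K)$&Bounded functions with spectrum in the ball of radius $K$\\
\hline
\end{tabular}
\end{center}

Unmarked norms are Euclidean or spectral. Constants $c,C>0$ may change between lines. They may depend on the domain, on $\alpha$, and on tolerances fixed within a proof. In Section~\ref{sec:det}, constants and $o(\cdot)$ terms are uniform over the weights, the target and $N$.

\section{Preliminaries}

\subsection{Architecture}

We use the model of \citet{HsuLai26}. A query $x\in\R^D$ is embedded as the row $\bar x^TU$, where $U\in\R^{(D+1)\times\hd}$. A prompt $P=(p_i)$ of vectors in $\R^{\hd}$ is prepended, and one softmax head with matrices $W_Q,W_K,W_V\in\R^{\hd\times\hd}$ is applied. The last row is multiplied by a decoding vector $u_0$, and a bias $b_0$ is added. Set
\[
W=\frac{W_QW_K^T}{\sqrt{\hd}},\qquad
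\Wt=\begin{bmatrix}UW\\(W_Vu_0)^T\end{bmatrix},\qquad
\Wt p_i=(a_i,b_i,y_i)\in\R^D\times\R\times\R.
\]
The output of this network $G$ is
\begin{equation}\label{eq:output}
g_P(x)=b_0+\frac{\sum_i y_ie^{a_i\cdot x+b_i}+v(x)e^{q(x)}}{Z(x)},\qquad
Z(x)=\sum_i e^{a_i\cdot x+b_i}+e^{q(x)},
\end{equation}
where $q(x)=\bar x^TUWU^T\bar x$ and $v(x)=\bar x^TUW_Vu_0$. The coefficients of $q$ and $v$ are controlled by
\[
s_G=\|\Wt U^T\|.
\]

\subsection{Problem Setup}

\begin{assumption}[Domain and function class]
The domain $X\subset\R^D$ is a compact $C^\infty$ submanifold without boundary, of dimension $d\ge1$. For a fixed $0<\alpha\le1$, the class $\F$ consists of all $f:X\to[-1,1]$ with $|f(x)-f(x')|\le\|x-x'\|^\alpha$.
\end{assumption}

This assumption holds throughout. When we write $X=S^d$, we mean the unit sphere in $\R^{d+1}$.

The \emph{scale} of a prompt is $\max_i\|\Wt p_i\|$. Let $B^*=B^*(G,\eps,N)$ be the infimum of all $B$ such that each $f\in\F$ has a prompt with at most $N$ tokens, scale at most $B$, and $\sup_X|g_P-f|\le\eps$. Define $\rho^*$ in the same way using $\max_i\|p_i\|$.

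\begin{condition}[Solvability and length]\label{cond}
The matrix $\Wt$ has full row rank, $|b_0|\le1/\eps$, and
$N\ge N_\eps:=\eps^{-d/\alpha}\log^D(1/\eps)$.
\end{condition}

Under the rank condition, the pseudoinverse of $\Wt$ realizes any triple $(a,b,y)$. Hence
\begin{equation}\label{eq:convert}
B^*/\sigma_{\max}(\Wt)\le\rho^*\le B^*/\sigma_{\min}(\Wt).
\end{equation}

On a Euclidean space, let $\Band(K)$ be the space of bounded continuous real functions whose distributional Fourier transform is supported in $\{\|\xi\|\le K\}$. By the Paley--Wiener and Bernstein theorems, these are the real bounded functions with entire extensions of spherical exponential type at most $K$. They satisfy $|\phi(u+iw)|\le\|\phi\|_\infty e^{K\|w\|}$, and their derivatives belong to $\Band(K)$. Define
\begin{equation}\label{eq:kappa}
\kappa=\sup\big\{\dist_{L^\infty(\R^d)}(\phi,\Band(1)):\ \phi\text{ bounded},\ |\phi(u)-\phi(u')|\le\|u-u'\|^\alpha\big\}.
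\end{equation}
Convolution with a band-limited Schwartz kernel shows that $\kappa<\infty$, and a multiple of $\cos 2u_1$ shows that $\kappa>0$. For $d=1$, Korneichuk's theorem on trigonometric approximation of H\"older classes \citep{Korneichuk91} gives $\kappa=\pi^\alpha/2$ after periodization. Thus $\lam\sim\pi^2/(24\eps^2\log(1/\eps))$ for Lipschitz functions on the circle. The proofs use only the definition \eqref{eq:kappa}.

\subsection{Outline of Proof Strategy}

On the sphere, the logit of a token $(a,b,y)$ has a peak of height $\|a\|+b$ and curvature $\|a\|$. Such a token damps frequency $K$ by about $e^{-K^2/(2\|a\|)}$. A value of size $K^{2+o(1)}$ can compensate enough to produce amplitude $K^{-\alpha}$ only if $\|a\|\ge(1-o(1))K^2/((4+2\alpha)\log K)$. Also, $N$ tokens can compete with self-attention only if their peaks reach about $t=\max q-\log N$. These two requirements suggest the function in \eqref{eq:law}, since
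\begin{equation}\label{eq:Psi}
\Psi(\lambda,t)=\min\big\{\sqrt{s^2+b^2}:\ s\ge\lambda,\ s+b\ge t\big\}.
\end{equation}
From this formula, $\Psi$ is positively homogeneous, is nondecreasing and $1$-Lipschitz in each argument, and satisfies
\begin{equation}\label{eq:Psibounds}
t_+/\sqrt2\le\Psi(\lambda,t)\le\lambda+t_+/\sqrt2.
\end{equation}

The obstacle to a lower bound is the division by $Z$. It can create frequencies far above the square root of the scale, as the two-token output $\tanh(Bx_1)$ shows. We therefore examine the output near the global maximum of $Z$, where $Z$ is nearly constant over many wavelengths. The prompt chooses this location, so we place an almost extremal function for \eqref{eq:kappa} near every point. We choose the sign of each copy so that self-attention cannot help to reproduce it.

\section{Deterministic Weights}\label{sec:det}

\subsection{A Sharpened Kernel Estimator}

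\begin{theorem}[NW estimator with deconvolved labels]\label{thm:kernel}
Fix $\eta>0$ and let $\lambda\to\infty$. There are $m=O(\lambda^{d/2}(\log\lambda)^{D-d/2})$ points $z_i\in\R^D$, each within $o(1)$ of $X$, such that every point of $X$ is within $\lambda^{-1/2}$ of one of them and the following holds. Every $f\in\F$ has labels $Y_i$ with $\max_i|Y_i|=o(\lambda)$ and
\begin{equation}\label{eq:NW}
\sup_{x\in X}\left|\frac{\sum_iY_ie^{-\lambda\|x-z_i\|^2/2}}{\sum_ie^{-\lambda\|x-z_i\|^2/2}}-f(x)\right|
\le(1+\eta)\,\kappa\,\big((2+\alpha)\lambda\log\lambda\big)^{-\alpha/2}.
\end{equation}
\end{theorem}

\begin{proof}
Fix a small $\delta>0$ and put $K^2=(1-\delta)(2+\alpha)\lambda\log\lambda$.

\paragraph{Band-limited approximation.}
Cover $X$ by finitely many open sets $O_j\subset\R^D$, each with an orthogonal projection $\pi_j$ onto a $d$-dimensional subspace such that $\|x-x'\|\le(1+\delta)\|\pi_j(x-x')\|$ on $X\cap O_j$. Choose nonnegative $\chi_j\in C_c^\infty(O_j)$ whose sum is at most $1$ and equals $1$ on $X$. By McShane's extension theorem, $f=f_j\circ\pi_j$ on $X\cap O_j$, where $f_j$ is defined on the whole subspace, is bounded by $1$, and has H\"older constant at most $1+\delta$. Then $f^e=\sum_j\chi_j\,(f_j\circ\pi_j)$ extends $f$ to $\R^D$ with H\"older constant $O(1)$.

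By \eqref{eq:kappa} and rescaling, there are $\phi_j\in\Band(K)$ with $\|\phi_j-f_j\|_\infty\le(1+2\delta)\kappa K^{-\alpha}$. Fix an even Schwartz kernel with integral $1$ and spectrum in the unit ball, and let $S$ be convolution with its rescaling to length $\lambda^{-1/2}$. Since $\|S\chi_j-\chi_j\|_\infty=O(1/\lambda)$, the function
\[
\phi=\sum_j(S\chi_j)(\phi_j\circ\pi_j)\in\Band(K+\sqrt\lambda)
\]
satisfies $\|\phi-f^e\|_\infty\le(1+3\delta)\kappa K^{-\alpha}$ for large $\lambda$. Moreover,
\begin{equation}\label{eq:split}
Sf^e\in\Band(\sqrt\lambda),\qquad\|Sf^e\|_\infty=O(1),\qquad\|\phi-Sf^e\|_\infty=O(\lambda^{-\alpha/2}).
\end{equation}

\paragraph{Deconvolution.}
Multiply all coordinates by $\sqrt\lambda$, and let $\mathcal N$ be the standard Gaussian density on $\R^D$. For $\tau\ge1$, cut off the multiplier $e^{\|\xi\|^2/2}$ smoothly between the radii $\tau+1/2$ and $\tau+1$. Its derivatives of order at most $D+1$ are $O(\tau^{D+1}e^{(\tau+1)^2/2})$. Its inverse Fourier transform therefore has $L^1$ norm $O(e^{\tau^2/2+2\tau})$. Convolution with this kernel inverts convolution with $\mathcal N$ on $\Band(\tau)$.

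Apply this to $Sf^e$ with $\tau=1$, and to $\phi-Sf^e$ with $\tau=1+K/\sqrt\lambda$. By \eqref{eq:split}, we obtain $\phi^\sharp\in\Band(\tau)$ with $\mathcal N*\phi^\sharp=\phi$ and
\[
\|\phi^\sharp\|_\infty\le C+\lambda^{-\alpha/2+(1-\delta)(1+\alpha/2)+o(1)}=o(\lambda).
\]

\paragraph{Discretization.}
Put $r=4\sqrt{\log\lambda}\ge\tau$. Shifting the contour by $-i\xi$ bounds the Fourier transform of $z\mapsto\phi^\sharp(z)\mathcal N(x-z)$ at $\xi$ by $\|\phi^\sharp\|_\infty e^{\tau\|\xi\|-\|\xi\|^2/2}$. Poisson summation gives
\[
r^{-D}\sum_{z\in r^{-1}\mathbb Z^D}\phi^\sharp(z)\mathcal N(x-z)=\phi(x)+O(\lambda e^{-r^2}).
\]
Keep only the lattice points within distance $r$ of $\sqrt\lambda X$. For $x\in\sqrt\lambda X$, this changes the sum by $O(\lambda e^{-r^2/4})=O(\lambda^{-3})$. The same estimates hold with the constant $1$ in place of $\phi^\sharp$ and $\phi$. Dividing the two sums gives \eqref{eq:NW} with labels $\phi^\sharp(z)$, provided $\delta$ is small enough in terms of $\eta$.

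Finally, $\sqrt\lambda X$ is covered by $O((\sqrt\lambda/r)^d)$ balls of radius $r$, and a ball of radius $2r$ contains $O(r^{2D})$ lattice points. This bounds $m$. The statements about distances follow on undoing the rescaling.
\end{proof}

\subsection{Suppressing Self-Attention}

Adding the same affine function to all prompt logits leaves their relative weights unchanged. We may also use several copies of the prompt, each with its own affine shift.

\begin{lemma}[Affine logit shifts]\label{lem:shift}
Assume Condition~\ref{cond}. Fix $\eta>0$ and $J\ge1$, and let $(1+\eta)\lam\le\lambda=O(\lam)$. Suppose that $c_1,\dots,c_J\in\R^{D+1}$ satisfy
\begin{equation}\label{eq:dominate}
\tfrac\lambda2\|\bar x\|^2+\max_jc_j\cdot\bar x\ \ge\ q(x)-\log N+\eta(\lam+s_G)\qquad(x\in X).
\end{equation}
Then, as $\eps\to0$,
\[
B^*\le\max_{j}\max_{z\in X}\big\|\big(\lambda z,\tfrac\lambda2(1-\|z\|^2)\big)+c_j\big\|+o(\lam).
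\]
\end{lemma}

\begin{proof}
We have $(2+\alpha)\lam\log\lam\sim K_\eps^2$. Theorem~\ref{thm:kernel}, with a smaller tolerance, therefore gives an estimator with error at most $(1-c)\eps$ and $m=o(N_\eps)$ points. For each pair $(i,j)$, take $\lfloor N/(mJ)\rfloor$ copies of the token with
\[
(a,b)=\big(\lambda z_i,\tfrac\lambda2(1-\|z_i\|^2)\big)+c_j,\qquad y=Y_i-b_0.
\]
Since $|b_0|\le1/\eps=o(\lam)$, this prompt has the stated scale. Its logits are
\[
\tfrac\lambda2\|\bar x\|^2+c_j\cdot\bar x-\tfrac\lambda2\|x-z_i\|^2.
\]
Without self-attention, the output is exactly the estimator in \eqref{eq:NW}. By \eqref{eq:dominate}, the query receives attention weight at most $2mJe^{1/2-\eta(\lam+s_G)}$. Its decoded value is $O(s_G+1/\eps)$, so it changes the output by $o(\eps)$.
\end{proof}

\begin{theorem}[Cost of self-attention on any manifold]\label{thm:general}
Assume Condition~\ref{cond} and put
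\[
\Theta=\max_{x\in X}\frac{(q(x)-\log N)_+}{\|\bar x\|}.
\]
As $\eps\to0$,
\[
\Theta-o(\lam+s_G)\le B^*\le\Theta+C_X\lam+o(s_G),
\]
where $C_X$ depends only on $X$. If $X$ lies in the closed unit ball and $s_G=o(\lam)$, then $B^*\le(1+o(1))\lam$.
\end{theorem}

\begin{proof}
Note that $\Theta\le s_G\max_X\|\bar x\|$.

\paragraph{Upper bounds.}
Fix $0<\eta\le1/4$ and an $\eta$-net $x_1,\dots,x_J$ of $X$. Take $\lambda=2\lam$ and
\[
c_j=\frac{\Theta+\eta(\lam+s_G)}{1-2\eta}\cdot\frac{\bar x_j}{\|\bar x_j\|}.
\]
If $\|x-x_j\|\le\eta$, then $\bar x\cdot\bar x_j/\|\bar x_j\|\ge(1-2\eta)\|\bar x\|$, so \eqref{eq:dominate} holds. Lemma~\ref{lem:shift} gives $B^*\le\Theta+C_X(\lam+\eta s_G)$ for small $\eps$, and $\eta$ is arbitrary.

For the last assertion, take $\lambda=(1+\eta)\lam$, $J=1$ and $c_1=0$. Then \eqref{eq:dominate} holds for small $\eps$, and the norm in Lemma~\ref{lem:shift} equals $\lambda(1+\|z\|^2)/2\le\lambda$.

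\paragraph{Lower bound.}
Let $x$ attain $\Theta$, and choose a constant target $f=\pm1$ with $|f-v(x)-b_0|\ge1$. Suppose that a prompt of scale $B<\Theta$ has error at most $\eps\le1/2$. By \eqref{eq:output},
\[
\tfrac12e^{q(x)}\le e^{q(x)}|g_P(x)-v(x)-b_0|
=\Big|\sum_i(y_i+b_0-g_P(x))e^{a_i\cdot x+b_i}\Big|
\le N(B+1/\eps+2)e^{B\|\bar x\|}.
\]
Taking logarithms gives $B\ge\Theta-O(\log(s_G+1/\eps))$, which proves the claim.
\end{proof}

\subsection{The Exact Norm on the Sphere}

The lower bound uses the dual description of $\kappa$.

\begin{lemma}[An almost extremal pair]\label{lem:dual}
For every $\delta>0$ there are a compactly supported $\phi:\R^d\to\R$ with $\alpha$-H\"older constant at most $1$ and a real Schwartz function $\psi$ such that
\[
\|\psi\|_1=1,\qquad\widehat\psi\in C_c^\infty(\{\|\xi\|>1\}),\qquad\int\phi\psi\ge(1-\delta)\kappa.
\]
\end{lemma}

\begin{proof}
Let $\mathcal T\subset L^1$ be the space of real $\psi$ with $\widehat\psi\in C_c^\infty(\{\|\xi\|>1\})$. Its annihilator in $L^\infty$ is $\Band(1)$. By Hahn--Banach, the functional $\psi\mapsto\int\phi\psi$ on $\mathcal T$ has norm $\dist(\phi,\Band(1))$. This gives a pair with $\phi$ bounded and $\int\phi\psi>(1-\delta)\kappa$. Now clip $\phi(u)$ to the interval with endpoints $\pm(R-\|u\|)_+^\alpha$. Clipping preserves the H\"older bound, and the integrals converge as $R\to\infty$.
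\end{proof}

\begin{theorem}[Optimal prompt scale on the sphere]\label{thm:sphere}
Let $X=S^d$. As $\eps\to0$, uniformly over all networks and lengths satisfying Condition~\ref{cond},
\[
B^*=\Psi\Big(\lam,\ \max_{S^d}q-\log N\Big)+o(\lam+s_G).
\]
\end{theorem}

\begin{proof}
Write $t=\max q-\log N$, so that $t\le2s_G$ and $\Theta=t_+/\sqrt2$. Fix $0<\eta<1/8$. It suffices to prove, for small $\eps$, that $|B^*-\Psi(\lam,t)|$ is at most $\eta(\lam+s_G)$ times a constant independent of $\eta$. If $s_G\ge\lam/\eta$, this follows from Theorem~\ref{thm:general} and \eqref{eq:Psibounds}. Assume from now on that $s_G<\lam/\eta$.

\paragraph{Upper bound.}
Let $(\lambda,b)$ attain the minimum in \eqref{eq:Psi} for $\Psi((1+\eta)\lam,t)$. Then $\lambda=O(\lam)$. Since $\|\bar x\|^2=2$ on the sphere, the single shift $c_1=(0,b+\eta(\lam+s_G))$ satisfies \eqref{eq:dominate}. Lemma~\ref{lem:shift} gives
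\[
B^*\le\Psi(\lam,t)+2\eta(\lam+s_G)+o(\lam).
\]

For the lower bound we show that
\begin{equation}\label{eq:goal}
B^*\ge\Psi\big((1-4\eta)\lam,\ t-\eta\lam\big).
\end{equation}
The right side is at least $\Psi(\lam,t)-5\eta\lam$, so this will finish the proof.

\paragraph{The target.}
Put $K=(1-\eta)K_\eps$. Fix $\delta>0$ so small that
\[
\omega:=(1-3\delta)(1-\eta)^{-\alpha}-1>0.
\]
Take $\phi,\psi$ from Lemma~\ref{lem:dual}, with $\phi$ supported in the ball of radius $R$. Then $|\phi|\le R^\alpha$. Fix $R'\ge(2+2^{1/\alpha})R$ such that
\begin{equation}\label{eq:tail}
R^\alpha\int_{\|w\|\ge R'-R}|\psi(w)|\,dw\le\delta\kappa.
\end{equation}
Let $\mathcal Z\subset S^d$ be a maximal $R'/K$-separated set for geodesic distance. For $z\in\mathcal Z$, identify $z^\perp$ isometrically with $\R^d$, and let
\[
\gamma_z(u)=z\cos\|u\|+u\,\frac{\sin\|u\|}{\|u\|}
\]
be the exponential map. For continuous $F$ on $S^d$, define
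\[
T_zF=\int_{\R^d}\psi(w)\exp\Big(-\frac{\eta\lam\|w\|^2}{2K^2}\Big)F(\gamma_z(w/K))\,dw.
\]
We have $|T_zF|\le\|F\|_\infty$. The Gaussian factor tends to $1$ pointwise, since $\lam/K^2\to0$.

Choose signs $\sigma_z\in\{-1,1\}$ such that
\begin{equation}\label{eq:sign}
\sigma_zT_z\big((v+b_0)e^q\big)\le0\qquad(z\in\mathcal Z).
\end{equation}
These depend on the network but not on the prompt. Define
\[
f(\gamma_z(w/K))=(1-\delta)K^{-\alpha}\sigma_z\phi(w)\qquad(z\in\mathcal Z,\ \|w\|\le R),
\]
and set $f=0$ elsewhere.

For small $\eps$, we have $f\in\F$. Indeed, for two points at geodesic distance at least $2^{1/\alpha}R/K$, the H\"older inequality follows from $|f|\le(1-\delta)(R/K)^\alpha$. Closer points cannot lie in two different bumps. If one of them lies in a bump, both lie within $(R'-R)/K$ of its center, where $\gamma_z$ distorts Euclidean distances by a factor $1+o(1)$. The factor $1-\delta$ absorbs this distortion.

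Since $\kappa K^{-\alpha}=(1-\eta)^{-\alpha}\eps$, Lemma~\ref{lem:dual} and \eqref{eq:tail} give
\begin{equation}\label{eq:signal}
\sigma_zT_zf\ge(1-\delta)(1-2\delta)\kappa K^{-\alpha}-o(\eps)\ge(1+\omega-o(1))\eps
\qquad(z\in\mathcal Z).
\end{equation}

Suppose, for a contradiction, that a prompt with at most $N$ tokens has $\|g_P-f\|_\infty\le\eps$ and scale $B$ strictly below the right side of \eqref{eq:goal}. Then $B=O(\lam)$ and $\|g_P\|_\infty=O(\eps)$.

\paragraph{The maximum of the denominator.}
Let $Z$ attain its maximum $Z_{\max}$ on $S^d$ at $x_0$, and choose $z\in\mathcal Z$ within $R'/K$ of $x_0$. Along a unit-speed great circle, $(\log Z)''$ is the softmax average of the second derivatives of the logits plus the softmax variance of their first derivatives. Hence $(\log Z)''\ge-C(B+s_G)\ge-C\lam$. As $(\log Z)'$ vanishes at $x_0$,
\[
\exp\Big(-\frac{C\lam(\|w\|+R')^2}{K^2}\Big)\le\frac{Z(\gamma_z(w/K))}{Z_{\max}}\le1\qquad(w\in\R^d).
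\]
Dominated convergence and $\|g_P\|_\infty=O(\eps)$ now show that $T_z(g_PZ)/Z_{\max}=T_zg_P+o(\eps)$. Combining this with \eqref{eq:signal} and $|T_z(g_P-f)|\le\eps$, we get
\begin{equation}\label{eq:large}
\sigma_zT_z(g_PZ)\ge(\omega-o(1))\,\eps Z_{\max}.
\end{equation}

\paragraph{Splitting the numerator.}
By \eqref{eq:Psi} and the bound on $B$, every token satisfies
\[
\|a_i\|<(1-4\eta)\lam\qquad\text{or}\qquad\|a_i\|+b_i<t-\eta\lam.
\]
Let $F_1$ be the sum of $(y_i+b_0)e^{a_i\cdot x+b_i}$ over tokens of the first kind, and let $F_2$ be the sum over the others. Then
\begin{equation}\label{eq:numerator}
g_PZ=F_1+F_2+(v+b_0)e^q.
\end{equation}
Since $Ne^t=e^{\max q}\le Z_{\max}$, we have
\begin{equation}\label{eq:F2}
|T_zF_2|\le C\lam e^{-\eta\lam}Z_{\max}=o(\eps Z_{\max}).
\end{equation}

\paragraph{Fourier decay.}
The coordinates of $\gamma_z$ are bounded on $\R^d$ and extend to entire functions of exponential type. Their derivatives are therefore bounded on the strip $\|\operatorname{Im}u\|\le1$. The second derivative of $\gamma_z$ at $0$ in a real direction $\zeta$ is $-\|\zeta\|^2z$. In the Taylor expansion of $\gamma_z(u-i\zeta)$ about a real point $u$, the linear term is purely imaginary. Thus
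\begin{equation}\label{eq:complex}
\|\operatorname{Re}\gamma_z(u-i\zeta)-\gamma_z(u)\|\le\tfrac12\|\zeta\|^2\big(1+C\|u\|+C\|\zeta\|\big)
\qquad(\|\zeta\|\le1).
\end{equation}

Consider the entire function $H(u)=F_1(\gamma_z(u))\exp(-\eta\lam\sum_ju_j^2/2)$. For $K\le\|\xi\|\le CK$, put $\mu=(1-3\eta)\lam$ and $\zeta=\xi/\mu$. Then $\lam\|\zeta\|^2=O(\log K)$ and $\|\zeta\|\log K=o(1)$. Apply \eqref{eq:complex} to each term of $F_1$, and use $\sum_ie^{a_i\cdot\gamma_z(u)+b_i}\le Z_{\max}$. This gives
\[
|H(u-i\zeta)|\le C\lam Z_{\max}\exp\Big(\frac\mu2\|\zeta\|^2+C\|u\|\log K-\frac{\eta\lam}2\|u\|^2\Big).
\]
The Gaussian factor permits shifting the contour by $-i\zeta$, which contributes a factor $e^{-\xi\cdot\zeta}$. Since $\log K=o(\sqrt{\lam})$, integration over $u$ yields
\[
|\widehat H(\xi)|\le C\lam^{1-d/2}Z_{\max}\,e^{-\|\xi\|^2/(2\mu)}.
\]
Now $T_zF_1=K^d\int\psi(Ku)H(u)\,du$, and $\widehat\psi(\xi/K)$ is supported in $K\le\|\xi\|\le CK$. By Parseval's identity,
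\[
|T_zF_1|\le C\lam(K^2/\lam)^{d/2}e^{-K^2/(2\mu)}Z_{\max}.
\]
Here $K^2/\lam=O(\log K_\eps)$, while
\[
\frac{K^2}{2\mu}=\frac{(1-\eta)^2}{1-3\eta}(2+\alpha)\log K_\eps\ge(1+\eta)(2+\alpha)\log K_\eps.
\]
It follows that
\[
|T_zF_1|\le K_\eps^{-\alpha-\eta(2+\alpha)+o(1)}Z_{\max}=o(\eps Z_{\max}).
\]
Together with \eqref{eq:sign}, \eqref{eq:numerator} and \eqref{eq:F2}, this gives $\sigma_zT_z(g_PZ)\le o(\eps Z_{\max})$. This contradicts \eqref{eq:large} and proves \eqref{eq:goal}.
\end{proof}

\begin{remark}
For a fixed network satisfying the rank condition, $B^*\sim\lam$ for every choice of $N\ge N_\eps$. Additional tokens do not change even the leading constant. By Theorem~\ref{thm:general}, no $d$-dimensional manifold in the unit ball has a larger leading constant than the sphere.
\end{remark}

\subsection{Mean Error on General Manifolds}

The preceding proof finds an error near one point. For regression we need an error on average. Below, $L^1(X)$ refers to the uniform probability measure.

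\begin{theorem}[Mean-error lower bound]\label{thm:mean}
There are $c,B_0>0$, depending only on $X$ and $\alpha$, with the following property. For every $B\ge B_0$ there is $f\in\F$ such that
\[
\|g_P-f\|_{L^1(X)}\ge c\,(B\log B)^{-\alpha/2}
\]
for every network with $s_G,|b_0|\le B$ and every prompt of scale at most $B$, of any length. If $\alpha<1$, one function $f$ works for all $B$.
\end{theorem}

\begin{proof}
Write a piece of $X$ as a graph over a tangent plane. After rescaling and cutting off, we get a smooth compactly supported $\gamma:\R^d\to\R^D$ that maps $[-1,1]^d$ diffeomorphically into $X$, and an affine $\pi:\R^D\to\R$ such that $\pi\circ\gamma$ is the first coordinate on this cube. Fix the other coordinates and call the first one $u$. Along the resulting curve, the output has the form
\[
g(u)=\frac{\sum_iY_i(u)e^{\ell_i(u)}}{Z(u)},\qquad Z=\sum_ie^{\ell_i},
\]
where the sums now include the query. On all of $\R$, we have $|Y_i^{(j)}|\le C_jB$ for $j\ge0$ and $|\ell_i^{(j)}|\le C_jB$ for $j\ge1$. Choose $\mu=CB$ with $|\ell_i'|\le\mu/4$ and $|\ell_i''|\le\mu/2$. Define probability densities on $\R$ by
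\[
\nu_z(u)\propto Z(u)e^{-\mu(u-z)^2/2},\qquad\nu=\int_{-1/2}^{1/2}\nu_z\,dz.
\]

\paragraph{The density is bounded.}
As before, $(\log Z)''\ge-\mu$. Put $\theta=(\log Z)'(u)-\mu(u-z)$. Taylor's formula gives
\[
1=\int\nu_z(u+w)\,dw\ge\nu_z(u)\int e^{\theta w-\mu w^2}dw=\nu_z(u)\sqrt{\pi/\mu}\,e^{\theta^2/(4\mu)}.
\]
Integrating the resulting bound on $\nu_z(u)$ over $z\in\R$ shows that $\nu\le2$.

\paragraph{High frequencies are negligible.}
For $|z|\le1/2$, the density $\nu_z$ is a mixture of densities $\nu_{z,i}\propto\exp(\ell_i(u)-\mu(u-z)^2/2)$, and $g\nu_z$ is the same mixture of the functions $Y_i\nu_{z,i}$. Each $\log\nu_{z,i}$ has second derivative in $[-3\mu/2,-\mu/2]$ and attains its maximum at a point $u_*\in[-3/4,3/4]$. In particular, $\nu$ has mass $O(e^{-cB})$ outside $[-1,1]$.

Substitute $u=u_*+w/\sqrt\mu$. Up to a normalizing factor of order $1$, the density $\nu_{z,i}$ becomes $e^{-aw^2/2+r(w)}$. Here $a\in[1/2,3/2]$, the function $r$ and its first two derivatives vanish at $0$, and $r^{(j)}=O(B^{1-j/2})$ for $j\ge3$. On $|w|\le\log B$, expand $Y_i$, $r$ and the exponential to order ten. This gives $Y_ie^r=p(w)+O(B^{-3})$, where $p$ is a polynomial of bounded degree with coefficients $O(B)$. Both $Y_ie^{-aw^2/2+r}$ and $pe^{-aw^2/2}$ have $L^1$ norm $O(B^{-3})$ on $|w|>\log B$. The Fourier transform of the latter function at $\zeta$ is $O(Be^{-\zeta^2/4})$. The same argument applies with $1$ in place of $Y_i$. Averaging over $i$ and $z$ gives
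\begin{equation}\label{eq:decay}
|\widehat\nu(\xi)|+|\widehat{g\nu}(\xi)|=O(B^{-3})\qquad\text{for }|\xi|\ge C_1\sqrt{B\log B}.
\end{equation}

\paragraph{The target.}
Let $k$ be the least integer with $2^{k-1}\ge C_1\sqrt{B\log B}$. Consider $\phi(u)=\sum_{j\ge1}c_j\cos(2^ju)$ with $\sum_j|c_j|\le1$. Every nonzero number $\pm2^j-2^k$ has modulus at least $2^{k-1}$. By \eqref{eq:decay},
\[
\int(\phi-g)(u)\,e^{-i2^ku}\nu(u)\,du=c_k/2+O(B^{-3}).
\]
Since $\nu\le2$ and $g=O(B)$, we conclude that $\int_{-1}^1|\phi-g|\ge|c_k|/4-O(B^{-3})$. Now integrate over the other coordinates and take $f=\phi\circ\pi$. A single nonzero coefficient $c_k=c2^{-k\alpha}$ gives $f\in\F$ and proves the bound. If $\alpha<1$, the choice $c_j=c2^{-j\alpha}$ for all $j$ gives the $\alpha$-H\"older Weierstrass function, which does not depend on $B$.
\end{proof}

\section{Random Transformers}

We consider the two initializations of \citet{HsuLai26}, with their unit variances. In both, $W_Q,W_K,W_V$ have independent standard Gaussian entries. For \emph{random attention}, $U=[I_{D+1}\ 0]$, the vector $u_0$ is the last coordinate vector, and $b_0=0$. For a \emph{fully random transformer}, the entries of $U,u_0,b_0$ are also independent standard Gaussians.

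\begin{lemma}[Wide Gaussian networks]\label{lem:random}
Put $\beta=1$ for random attention and $\beta=\hd$ for fully random transformers. As $\hd\to\infty$, all $D+2$ singular values of $\Wt$ equal $(1+o_{\mathbb P}(1))\sqrt{\beta\hd}$. Moreover, $\Wt U^T/\beta$ converges in distribution to a matrix of independent standard Gaussians. In particular, $s_G=O_{\mathbb P}(\beta)$.
\end{lemma}

\begin{proof}
In both cases, $UU^T/\beta\to I$ and $\|u_0\|^2/\beta\to1$ in probability. Given $U$, the columns of $UW_Q$ are independent with law $N(0,UU^T)$. Hence
\[
\Sigma:=\operatorname{diag}\big((UW_Q)(UW_Q)^T/\hd,\ \|u_0\|^2\big)=\beta(I+o_{\mathbb P}(1)).
\]
As observed by Hsu and Lai, given $U,u_0,W_Q$, the columns of $\Wt$ are independent with law $N(0,\Sigma)$. Thus $\Wt=\Sigma^{1/2}\Xi$, where $\Xi$ is a standard Gaussian matrix independent of $U,u_0,W_Q$. The first claim follows from $\Xi\Xi^T/\hd\to I$. The second follows because $\Xi U^T(UU^T)^{-1/2}$ is a standard Gaussian matrix.
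\end{proof}

In the next two theorems, $\eps\to0$ and $\hd\to\infty$ at arbitrary relative rates, and $N\ge N_\eps$. Condition~\ref{cond} then holds with probability tending to $1$.

\subsection{Random Attention Parameters}

\begin{theorem}[Optimal token norm for random attention]\label{thm:attn}
If $X$ lies in the closed unit ball, then
\[
\rho^*\le(1+o_{\mathbb P}(1))\frac{\lam}{\sqrt{\hd}}.
\]
Equality holds for $X=S^d$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:random} and \eqref{eq:convert}, we have $\rho^*=(1+o_{\mathbb P}(1))B^*/\sqrt{\hd}$ and $s_G=o_{\mathbb P}(\lam)$. Apply Theorems~\ref{thm:general} and~\ref{thm:sphere}.
\end{proof}

\subsection{Random Embedding and Decoding}

\begin{theorem}[Optimal token norm for fully random transformers]\label{thm:full}
Let $\Gamma$ be a $(D+1)\times(D+1)$ standard Gaussian matrix. The polynomial $Q=q/\hd$ converges in distribution to $x\mapsto\bar x^T\Gamma\bar x$. For $X=S^d$,
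\begin{equation}\label{eq:full}
\rho^*=\Psi\Big(\frac{\lam}{\hd},\ \max_{S^d}Q-\frac{\log N}{\hd}\Big)+o_{\mathbb P}\Big(1+\frac{\lam}{\hd}\Big).
\end{equation}
For every $X$, if $\lam/\hd\to0$ and $(\log N)/\hd\to\tau\in[0,\infty)$, then
\begin{equation}\label{eq:limit}
\rho^*\ \longrightarrow\ \max_{x\in X}\frac{(\bar x^T\Gamma\bar x-\tau)_+}{\sqrt{1+\|x\|^2}}\qquad\text{in distribution}.
\end{equation}
\end{theorem}

\begin{proof}
The matrix of $q$ consists of the first $D+1$ rows of $\Wt U^T$, so Lemma~\ref{lem:random} gives the limit of $Q$. That lemma and \eqref{eq:convert} also give $\rho^*=(1+o_{\mathbb P}(1))B^*/\hd$ and $s_G=O_{\mathbb P}(\hd)$. Since Theorem~\ref{thm:sphere} is uniform over networks and $\Psi$ is homogeneous, \eqref{eq:full} follows. Under the hypotheses of \eqref{eq:limit}, Theorem~\ref{thm:general} gives $\rho^*=\Theta/\hd+o_{\mathbb P}(1)$. The continuous mapping theorem finishes the proof.
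\end{proof}

\begin{remark}
Suppose that $\log N=o(\hd)$. For a given value of $\max Q$, the leading term of \eqref{eq:full} is then nonincreasing in $\hd$. If $\max Q>0$, it changes form at $\hd=\lam/\max Q$ and at $\hd=2\lam/\max Q$, and thereafter equals $\max Q/\sqrt2$. The limit \eqref{eq:limit} with $\tau=0$ is positive with probability at least $1/2$, so a cost of constant order cannot be removed in general. Reducing this cost by lengthening the prompt takes exponentially many tokens in $\hd$. The limit also has an atom at zero, since $\Gamma+\Gamma^T$ is negative definite with positive probability.
\end{remark}

\subsection{Minimax Regression}

We return to the setting of \eqref{eq:HL}. The data are $n$ independent uniform points of $X$, labeled by $f$ plus independent, centered, bounded noise. Fix a sufficiently large constant $A$. Let $\rho_n$ be the infimum of all $\rho$ for which some map from data to prompts, of any length and with token norms at most $\rho$, satisfies
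\[
\sup_{f\in\F}\mathbb E\|g_P-f\|_{L^2(X)}^2\le A\,n^{-2\alpha/(2\alpha+d)}.
\]

\begin{theorem}[Token norm for the minimax rate]\label{thm:regression}
Fix $\delta>0$. For all sufficiently large $n$ and $\hd$, with probability at least $1-\delta$ over the weights,
\[
\rho_n\asymp\frac{n^{2/(2\alpha+d)}}{\sqrt{\hd}\,\log n}\quad\text{for random attention},\qquad
1+\rho_n\asymp1+\frac{n^{2/(2\alpha+d)}}{\hd\log n}\quad\text{for fully random transformers}.
\]
The implied constants do not depend on $n$ or $\hd$. The upper bounds hold with $O(n^{d/(2\alpha+d)}\log^Dn)$ tokens.
\end{theorem}

\begin{proof}
Put $h=n^{-1/(2\alpha+d)}$ and $\eps=h^\alpha$, so that $\lam\asymp n^{2/(2\alpha+d)}/\log n$. By Lemma~\ref{lem:random}, with probability at least $1-\delta$, the singular values of $\Wt$ have order $\sqrt{\beta\hd}$, while $s_G=O(\beta)$ and $b_0=O(1)$.

\paragraph{Upper bounds.}
Partition $X$ by the $O(h^{-d})$ ambient grid cubes of side $h$ that meet it. Let $\hat f$ be the average label in each cell, or $0$ in an empty cell. A cell of probability $p$ contributes at most
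\[
Cph^{2\alpha}+Cp\,\mathbb E\frac1{1+\operatorname{Bin}(n,p)}\le Cph^{2\alpha}+\frac Cn
\]
to the risk, so $\mathbb E\|\hat f-f\|_2^2=O(\eps^2)$. Choose an $L^2$-nearest element to $\hat f$ in a fixed finite $\eps$-net of $\F$. It lies within $2\|\hat f-f\|_2+\eps$ of $f$. Theorem~\ref{thm:general} approximates it to accuracy $\eps$ with $\lceil N_\eps\rceil$ tokens of scale $O(\lam+\beta)$. Divide by $\sqrt{\beta\hd}$.

\paragraph{Lower bounds.}
Suppose that $\rho$ is admissible. Apply Theorem~\ref{thm:mean} with
\[
B=\max\{\sigma_{\max}(\Wt)\rho,\ s_G,\ |b_0|,\ B_0\}.
\]
For the resulting target, every realization of the prompt has $L^2$ error at least $c(B\log B)^{-\alpha/2}$. The risk bound forces $B\ge c\lam$, and hence $\sqrt{\beta\hd}\,\rho+\beta\ge c\lam$. Setting $\beta=1$ or $\beta=\hd$ gives the two claims.
\end{proof}

\section{Conclusion}

On the sphere, the least token norm is governed by the two-variable minimization \eqref{eq:Psi}. One constraint comes from resolving the target, and the other from the query's own logit. A Gaussian kernel prompt attains the optimum once its labels are deconvolved and its bandwidth and shift are chosen together. In a fully random network, the optimal norm approaches a finite random limit as the hidden dimension grows.

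\paragraph{Future work}
The matching constant for resolution is proved only for spheres and uniform error. On other manifolds, and for mean-square error, we determine its order but not its value. We do not know a closed form for $\kappa$ when $d\ge2$. Prompts shorter than $N_\eps$ are also outside our analysis, and it would be interesting to find the norm required as the length approaches the minimum at which accuracy $\eps$ is possible.

\end{document}
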